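# On damping a pantograph control system with actuator failures on a temporal tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear control system with the time-proportional delay $y(q^{-1}t)$, $q>1$, on an infinite temporal tree. The input matrix depends on the scenario and may vanish. The other coefficients are constant: a scalar in the undelayed term and an invertible matrix in the delayed one. We give a necessary and sufficient condition under which every state, at every initial moment, can be brought to rest in almost surely finite time by a non-anticipative control. For a scalar equation whose actuator fails independently with probability $p$ on each unit time interval, the condition is $pq\le 1$. Starting from a nonzero initial value, the damping time can be given a finite moment of order $\gamma>0$ exactly when $pq^{1+\gamma}<1$. Knowing the failures in advance does not change the scalar threshold, but it does change the threshold of a generic two-dimensional system with one input. For $q=3/2$ and an actuator that is off during the first half of each unit interval, dampability of the scalar equation is equivalent to the absence of Mahler's $Z$-numbers.

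## 1 Introduction

To damp a system with aftereffect is to bring it to zero together with its memory, so that it stays at rest when the control is switched off. The problem goes back to Krasovskii [1]. It was treated for neutral equations by Skubachevskii [2] and for time-proportional delay by Rossovskii [3]. Buterin [4, 5] carried it over to temporal trees, where the edges are stretches of time and each path from the root is a possible scenario.

Lednov [6] joined the last two directions. With $t$ denoting the distance from the root, his equation on an edge $e$ is
$$y'(t)+b_ey(t)+c_ey(q^{-1}t)=u(t),\qquad q>1. \tag{1}$$

**Theorem 1** ([6]). *Let the tree be finite, and let the time interval $[\alpha,\beta]$ of each edge satisfy $\beta>q\alpha$. Consider the trajectories of (1) with $y(0)=y_0$ that vanish on $[q^{-1}\beta,\beta]$ on every terminal edge. Exactly one of them minimizes a given positively weighted sum of the integrals of $u^2$ over the edges. It is characterized by a boundary value problem with Kirchhoff-type conditions.*

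A neutral equation on a star graph is considered in [7]. In these works the control acts on every edge, so damping is always possible and only its cost is at issue. We ask whether damping is possible at all when the scenario also affects the actuator. Consider
$$\ell y(t):=y'(t)+by(t)+Cy(q^{-1}t)=B(t)u(t),\qquad y\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{2}$$
Throughout, $b\in\mathbb R$ and the invertible matrix $C$ are the same in all scenarios. The matrix $B(t)$ depends on the edge and may be zero.

For a scalar equation with constant delay, independent failures cause no obstruction, since sooner or later the actuator works for longer than the delay. With proportional delay the memory grows linearly and this argument breaks down. We show that a sharp threshold appears, at the failure probability $1/q$. This follows from a criterion for (2) on a general temporal tree. We also find which moments of the damping time can be finite for the scalar equation with independent failures. We do not claim that the expected energy of our controls is finite.

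Critical loss probabilities are known in mean-square filtering [8]. Controllability of finite-dimensional discrete systems with data losses was studied by Jungers, Kundu and Heemels [9], with inputs that may depend on the whole loss sequence. For pantograph systems under intermittent control there are sufficient conditions for stabilization (see [10] and its references). I know of no earlier criterion for their exact damping.

Some of the tools are borrowed. The obstruction to damping is a random set of the kind introduced by Mandelbrot [11], and we estimate it by the second moment method for percolation on trees, as in Lyons [12]. Lemma 1 uses the idea of a flat output [13].

Section 2 presents the results for independent failures. The general problem is stated in Section 3 and reduced to a discrete one in Section 4. The thresholds are proved in Section 5, and the damping time is studied in Section 6.

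## 2 Binary tree

We call $[j,j+1)$, $j\ge0$, the $j$th *slot*. Let $\xi(t)=\xi_j$ on this slot, where the $\xi_j\in\{0,1\}$ are independent and $\mathsf P(\xi_j=0)=p\in(0,1)$. The slot *fails* if $\xi_j=0$ and *works* otherwise. The realizations of $\xi$ are the rays of a binary temporal tree.

Put $\mathcal F_j=\sigma(\xi_0,\dots,\xi_j)$. Unless stated otherwise, controls are *non-anticipative*: the restriction of $u$ to the $j$th slot is a square-integrable function determined by $\xi_0,\dots,\xi_j$.

Consider first the scalar equation
$$\ell y(t)=y'(t)+by(t)+cy(q^{-1}t)=\xi(t)u(t),\qquad t>t_0,\quad c\ne0, \tag{3}$$
with the initial condition
$$y(t)=\varphi(t),\quad q^{-1}t_0\le t\le t_0,\qquad \varphi\in W_2^1[q^{-1}t_0,t_0]. \tag{4}$$
For $t_0=0$, condition (4) means $y(0)=y_0$. The *damping time* is $\tau(y):=\sup\{t:y(t)\ne0\}$, with $\tau(0):=0$. A system is *dampable* if for every $t_0\ge0$ and every $\varphi$ some control gives $\tau(y)<\infty$ almost surely.

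**Theorem 2.** *Equation (3) is dampable if and only if $pq\le1$. If $pq>1$, $t_0=0$ and $y_0\ne0$, then on a set of scenarios of positive probability no control gives $\tau(y)<\infty$, even if the scenario is known in advance.*

**Theorem 3.** *Let $t_0=0$, $y_0\ne0$ and $\gamma>0$. Equation (3) admits a control with $\mathsf E\,\tau(y)^\gamma<\infty$ if and only if $pq^{1+\gamma}<1$.*

Now consider (2) with $B(t)=\xi(t)B$. For $n\times n$ matrices $X$, put $f_0(X)=\mathbf 1_{X\ne0}$ and
$$f_N(X)=pf_{N-1}(CX)+(1-p)\min_{G\in\mathbb R^{m\times n}}f_{N-1}(CX-BG). \tag{5}$$
The minimum is attained because $f_{N-1}$ takes finitely many values. Write $f_N:=f_N(I)$. We shall see that the limit $\rho(p):=\lim f_N^{1/N}$ exists.

**Theorem 4.** *Let $B(t)=\xi(t)B$ in (2), where $\operatorname{rank}[B,CB,\dots,C^{n-1}B]=n$.*

*(a) The number $p_c:=\sup\{p:q\rho(p)<1\}$ lies in $(0,1/q]$. For $p<p_c$ the system is dampable. For $p>p_c$ some initial value $y(0)=y_0$ cannot be damped almost surely.*

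*(b) Let $n=2$, $m=1$, and let $B$ and $C^jB$ be linearly independent for every $j\ge1$. Then the system is dampable if and only if*
$$pq+p(1-p)q^2\le1.$$
*On the other hand, almost every scenario gives a dampable system when it is known in advance if and only if $pq\le 1$.*

For example, let $q=2$. The scalar equation is dampable for $p\le1/2$, and in finite mean time for $p<1/4$. Two such equations with a common control, the same $b$ and $|c_1|\ne|c_2|$ are simultaneously dampable exactly for $p\le(3-\sqrt5)/4\approx0.19$. With foreknowledge of the failures, their threshold is again $1/2$.

## 3 Statement of the problem on a tree

Let $\mathcal T$ be a rooted metric tree, parametrized by the distance $t$ from the root. Its edges are closed on the left and open on the right. We assume that every maximal path from the root has infinite length and that only finitely many edges start before any given time. These paths are the *scenarios*, and $\mathsf P$ is any probability measure on them. A scenario known in advance is the special case of a tree with one path.

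A function on $\mathcal T$ is the same thing as a non-anticipative process. The matrix $B(t)$ in (2) is constant on each edge, a control is a locally square-integrable function on $\mathcal T$, and $y(q^{-1}t)$ is taken on the path to the root. Along each scenario, the problem (2), (4) has a unique solution that is locally in $W_2^1$. Dampability is defined as in Section 2.

Fix $t_0>0$ and $N\ge 1$. The points $q^{-k}t$, where $k=\overline{1,N}$ and $t$ is the time of any vertex, divide $[q^{-1}t_0,t_0)$ into finitely many right-open intervals. We call them the *cells of depth $N$*. If $J$ is such a cell, then every scenario stays on one edge during $q^kJ$, $k=\overline{1,N}$.

For $z_k(s):=y(q^ks)$, $s\in J$, equation (2) becomes
$$q^{-k}z_k'+bz_k+Cz_{k-1}=B(q^ks)u(q^ks),\qquad k=\overline{1,N}. \tag{6}$$
A solution $(z_0,\dots,z_N)$ of (6) with zero right-hand side, on any interval, is called a *chain of depth $N$*.

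Let $G$ be a right-continuous step function on $\mathcal T$ with values in $\mathbb R^{m\times n}$. For $s\in[q^{-1}t_0,t_0)$, define
$$X_0(s)=I,\qquad X_k(s)=CX_{k-1}(s)-B(q^ks)G(q^ks). \tag{7}$$
We say that the *discrete problem $\mathcal D(t_0)$ is solvable* if for every $\varepsilon>0$ there are $N$ and $G$ such that
$$\mathsf P\big(X_N(s)=0\ \text{ for all } s\in[q^{-1}t_0,t_0)\big)\ge1-\varepsilon.$$
In (7), the geometric progressions $\{q^ks\}$ do not interact. In (2), they are coupled by the continuity of $y$. We show next that this coupling can be removed without knowing the future.

## 4 Reduction to a discrete problem

**Lemma 1.** *On every compact interval of positive length, there is a polynomial chain of depth $N$ with arbitrarily prescribed values of $z_0,\dots,z_N$ at both ends.*

*Proof.* Any polynomial $z_N$ generates a chain by $z_{k-1}=-C^{-1}(q^{-k}z_k'+bz_k)$. Then $z_k$ is a linear combination of $z_N,\dots,z_N^{(N-k)}$ with an invertible coefficient at the highest derivative. So at each end the prescribed values are equivalent to prescribed values of $z_N,\dots,z_N^{(N)}$. Hermite interpolation provides $z_N$. ∎

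**Lemma 2.** *Let $t_0>0$, and let $\Phi\in W_2^1[q^{-1}t_0,t_0]$ be an $n\times n$ matrix function that is invertible on a dense set. If each column of $\Phi$, taken as $\varphi$, can be damped almost surely, then $\mathcal D(t_0)$ is solvable.*

*Proof.* Arrange the $n$ trajectories and controls into matrices $y$ and $u$. Choose $N$ so that $y=0$ on $[q^{N-1}t_0,\infty)$ with probability at least $1-\varepsilon$.

For a cell $J$ of depth $N$, take a smooth scalar function $\psi_0$, compactly supported in the interior of $J$, such that $S_0:=\int_J\Phi\psi_0\,ds$ is invertible. Put
$$\psi_k=q^{-k}\psi_{k-1}'-b\psi_{k-1},\qquad S_k=\int_Jz_k\psi_k\,ds,\qquad g_k=\int_Ju(q^ks)\psi_{k-1}(s)\,ds.$$
Multiplying (6) by $\psi_{k-1}$ and integrating by parts, we get $S_k=CS_{k-1}-B(q^ks)g_k$.

The matrix $g_k$ depends only on the edge occupied during $q^kJ$. Hence $G:=g_kS_0^{-1}$ on $q^kJ$ defines a step function on $\mathcal T$. For this function $X_k=S_kS_0^{-1}$, so $X_N=0$ whenever $z_N=0$. ∎

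**Lemma 3.** *Let $\mathcal D(t)$ be solvable for all $t\ge t_0>0$, and let $\varepsilon>0$. There are $t_1\ge qt_0$ and an event $\Omega_0$ with $\mathsf P(\Omega_0)\ge1-\varepsilon$ such that, for every $\varphi$, some control gives $y=0$ on $[q^{-1}t_1,t_1]$ in all scenarios from $\Omega_0$.*

*Proof.* We fix the values of the trajectory at the ends of the cells in advance, so that neighbouring cells can be treated separately.

Take a horizon $K$ and a function $G$ for $\mathcal D(t_0)$, and a horizon $K'$ and a function $G'$ for $\mathcal D(q^{K+1}t_0)$, each with error $\varepsilon/2$. Denote the corresponding matrices (7) by $X_k$ and $X'_k$, the latter evaluated at $q^{K+1}s$. Put
$$\Omega_0=\{X_K\equiv0,\ X'_{K'}\equiv0\},\qquad N=K+1+K',\qquad t_1=q^Nt_0.$$
Subdivide the cells of depth $N$ so that $G$ and $G'$ have no steps inside their images. Then $X_k$ and $X'_k$ are constant on each cell.

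Let $Y$ solve (2), (4) with $u=0$. Put $v(t)=Y(t)$ for $t\le q^Kt_0$ and $v(t)=0$ for $t>q^Kt_0$. On each cell $J$, Lemma 1 gives a chain $Z$ of depth $N$ with $Z_k(s)=v(q^ks)$ at both ends of $J$. The functions $e_k(s):=Y(q^ks)-Z_k(s)$ also form a chain. At the ends of $J$ we have $e_k=0$ for $k\le K$ and $Z_k=0$ for $k\ge K+2$.

For $s\in J$, define $u(q^{K+1}s)=0$ and
$$u(q^ks)=G(q^ks)C^{1-k}e_{k-1}(s),\quad k=\overline{1,K},$$
$$u(q^{K+1+k}s)=G'(q^{K+1+k}s)C^{1-k}Z_{K+k}(s),\quad k=\overline{1,K'}.$$
Since $Z$ and $e$ depend only on $\varphi$, this control is non-anticipative. We claim that on $\Omega_0$ the trajectory is
$$y(q^ks)=Z_k+X_kC^{-k}e_k,\quad k=\overline{0,K};\qquad y(q^{K+1+k}s)=X'_kC^{-k}Z_{K+1+k},\quad k=\overline{0,K'}. \tag{8}$$
Indeed, since $b$ is a scalar and $e$ is a chain,
$$\Big(q^{-k}\frac d{ds}+b\Big)X_kC^{-k}e_k+CX_{k-1}C^{1-k}e_{k-1}=(CX_{k-1}-X_k)C^{1-k}e_{k-1}.$$
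By (7), this gives (6) for the indices up to $K$. The same computation with $Z$ and $X'$ gives (6) for the indices from $K+2$ on. For the index $K+1$, equation (6) holds because $X_K=0$ and $X'_0=I$.

The function (8) equals $\varphi$ for $k=0$ and takes the values $v$ at the ends of all intervals $q^kJ$. It is therefore continuous, and it is the trajectory by uniqueness. Finally, $X'_{K'}=0$ gives $y=0$ on $[q^{-1}t_1,t_1]$. ∎

These lemmas yield the criterion.

**Theorem 5.** *System (2) on $\mathcal T$ is dampable if and only if $\mathcal D(t_0)$ is solvable for all sufficiently large $t_0$. In that case $\mathcal D(t_0)$ is solvable for all $t_0>0$.*

*Proof.* Necessity, for all $t_0>0$, is Lemma 2 with $\Phi=I$.

For sufficiency, keep $u=0$ until Lemma 3 applies. Then apply it repeatedly with $\varepsilon=2^{-i}$, $i=1,2,\dots$, each time taking the last segment of the trajectory as the initial function. This segment depends only on the past, and the events in Lemma 3 do not depend on it. Once an attempt succeeds, switch the control off. Then $\mathsf P(\tau(y)=\infty)\le2^{-i}$ for every $i$. ∎

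**Corollary 1.** *For $n=m=1$, system (2) is dampable if and only if almost every scenario has the following property:*
$$\text{for every } s>0 \text{ and each sign, } B(q^ks\pm0)\ne0 \text{ for infinitely many } k\ge1. \tag{9}$$
*In particular, it is dampable if and only if almost every scenario gives a dampable system when known in advance.*

*Proof.* Let $U_N(t_0)$ be the set of $s\in[q^{-1}t_0,t_0)$ with $B(q^ks)=0$ for $k=\overline{1,N}$. On this set $X_N\ne0$ for every $G$. Off it, we obtain $X_N=0$ by cancelling $X_k$ at the first $k$ with $B(q^ks)\ne0$. So $\mathcal D(t_0)$ is solvable exactly when, almost surely, some $U_N(t_0)$ is empty.

The sets $U_N(t_0)$ decrease and are finite unions of right-open intervals. If all are nonempty, their closures have a common point $s$. Each of them contains a right or a left punctured neighbourhood of $s$. One side occurs for infinitely many $N$, hence for all $N$, and (9) fails. Conversely, if (9) fails, then $U_N(t_0)\ne\varnothing$ for all $N$ and all large $t_0$, in particular for large integers $t_0$. It remains to apply Theorem 5. ∎

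Mahler [14] called $s>0$ a *$Z$-number* if the fractional parts satisfy $\{s(3/2)^k\}<1/2$ for all $k\ge0$. Whether such numbers exist is open (see [16]). Flatto, Lagarias and Pollington [15] proved that, for coprime integers $P>Q\ge2$ and every $s>0$, the upper and lower limits of $\{s(P/Q)^k\}$ differ by at least $1/P$.

**Corollary 2.** *Let $n=m=1$ and $0<\theta<1$. Let $B(t)=0$ for $\{t\}<\theta$ and $B(t)=1$ otherwise.*

*(a) If $q$ is an integer, the system is not dampable.*

*(b) If $q=P/Q$ with coprime $P>Q\ge2$ and $\theta<1/P$, it is dampable.*

*(c) If $q=3/2$ and $\theta=1/2$, it is dampable if and only if there are no $Z$-numbers.*

*Proof.* Here (9) fails exactly when some sequence $\{q^ks\}$ eventually stays in $[0,\theta)$ or eventually stays in $(0,\theta]$. For (a), take $s=1$. Part (b) follows from [15]. In (c), the value $1/2$ occurs at most once, because the later terms $q^ks$ have denominators $4,8,\dots$ So in either case a term of the progression is a $Z$-number. Conversely, a $Z$-number violates (9). ∎

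## 5 The critical probability

We return to the binary tree with $B(t)=\xi(t)B$. Let $\eta_1,\eta_2,\dots$ be independent copies of $\xi_0$. A *strategy* chooses $G_k$ as a function of $\eta_1,\dots,\eta_k$ in the recursion $X_k=CX_{k-1}-\eta_kBG_k$. By dynamic programming, $f_N(X)$ is the least probability of $X_N\ne0$ when $X_0=X$.

Multiplying a strategy for $I$ by $X$ on the right gives $f_N(X)\le f_N$. Hence $f_{N+N'}\le f_Nf_{N'}$. Also $f_N\ge p^N$. By Fekete's lemma, $\rho=\rho(p)$ exists and $\rho\ge p$.

Fix an integer $a$ with $(q-1)a\ge2$, and put $J_0=[a,a+1)$. No slot meets two of the intervals $q^kJ_0$, $k\ge0$.

**Lemma 4.** *For $t_0=a+1$ and every $G$ and $N$, the matrices (7) satisfy*
$$\mathsf P\big(X_N\not\equiv0\text{ on }J_0\big)\ge\Big(2\sum_{k=0}^Nq^{-k}\frac{f_{N-k}}{f_N}\Big)^{-1}. \tag{10}$$

*Proof.* For $s\in J_0$, put $j_k=\lfloor q^ks\rfloor$. The matrix $X_{k-1}(s)$ is $\mathcal F_{j_k-1}$-measurable, so (5) gives
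$$D_k:=\mathsf E\big[f_{N-k}(X_k(s))\mid\mathcal F_{j_k-1}\big]\ge f_{N-k+1}(X_{k-1}(s)).$$
Put $w_k(s)=f_{N-k}(X_k(s))/D_k$, or $w_k(s)=1$ if $D_k=0$. Then $w_k(s)$ is $\mathcal F_{j_k}$-measurable and has conditional mean $1$ given $\mathcal F_{j_k-1}$. The product $W_k=w_1\cdots w_k$, with $W_0=1$, has mean $1$, and by induction
$$0\le W_k(s)\le f_{N-k}(X_k(s))/f_N\le f_{N-k}/f_N .$$
In particular, $W_N(s)>0$ implies $X_N(s)\ne0$.

For $s,s'\in J_0$, let $k\le N$ be the last index for which $q^ks$ and $q^ks'$ lie in one slot. The factors of $W_N(s)W_N(s')$ with larger indices belong to distinct later slots. Integrating them out, starting from the latest, we obtain
$$\mathsf E\,W_N(s)W_N(s')=\mathsf E\,W_k(s)W_k(s')\le f_{N-k}/f_N .$$
The pairs $(s,s')$ with a given $k$ have measure at most $2q^{-k}$. So $V=\int_{J_0}W_N\,ds$ satisfies $\mathsf EV=1$ and $\mathsf EV^2\le2\sum_kq^{-k}f_{N-k}/f_N$. The Cauchy–Schwarz inequality gives $\mathsf P(V>0)\ge1/\mathsf EV^2$. ∎

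**Lemma 5.** *The system is dampable in each of the following cases:*

*(i) $q\rho<1$;*

*(ii) there is one strategy with $X_0=I$ and $\mathsf P(X_N\ne0)=O(q^{-N})$, under which zero is absorbing and $\eta_{k-1}=\eta_k=1$ implies $X_k=0$.*

*Proof.* By Theorem 5, it suffices to solve $\mathcal D(t_0)$ for $t_0\ge1/(q-1)$. For each $s\in[q^{-1}t_0,t_0)$, the points $q^ks$, $k\ge1$, lie in distinct slots. So the variables $\eta_k=\xi(q^ks)$ are independent, and applying a strategy to them defines a step function $G$ on the tree. There are $O(q^N)$ cells of depth $N$, each of length at most $q^{-N}$. Let $\nu_N$ be the number of those on which $X_N\ne0$.

In case (i), the optimal strategy for the horizon $N$ gives $\mathsf E\nu_N=O(q^Nf_N)\to0$.

In case (ii), $\mathsf E\nu_N$ is bounded, so $\liminf\nu_N<\infty$ almost surely by Fatou's lemma. Let $\mathcal G_N$ be generated by the slots meeting $[0,q^Nt_0)$, and let $A$ be the event that some $\nu_N$ is zero. For a cell $J$ of depth $N$, the set $q^{N+2}J\cup q^{N+3}J$ meets at most $d=d(q)$ slots, all independent of $\mathcal G_N$. If these slots work, then $X_{N+3}=0$ on $J$. Hence
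$$\mathsf P(A\mid\mathcal G_N)\ge(1-p)^{d\nu_N}.$$
By Lévy's zero–one law, the left-hand side tends to $\mathbf 1_A$. Thus $\mathsf P(A)=1$, that is, $\mathsf P(\nu_N=0)\to1$. ∎

*Proof of Theorem 2.* Cancelling $X_k$ at the first $\eta_k=1$ shows that $f_N=p^N$. For $pq\le1$, Lemma 5(ii) applies.

Now let $t_0=0$ and $y_0\ne0$. If the slots $0,\dots,a$ fail, then on $J_0$ the trajectory coincides with the free solution $Y$. The Taylor coefficients of $Y$ obey $(k+1)Y_{k+1}=-(b+cq^{-k})Y_k$, so $Y$ is a nonzero entire function.

Suppose also that $U_N:=\{s\in J_0:\xi(q^ks)=0,\ k=\overline{1,N}\}$ is nonempty. Then it contains an open interval $J$. If $y$ vanished on $q^NJ$, equation (3) would force it to vanish on $q^{N-1}J,\dots,J$, which is impossible. So $\tau(y)\ge q^Na$ for every control, anticipative or not.

The set $U_N$ is independent of $\mathcal F_a$. Lemma 4, applied to the cancelling strategy, shows that the two suppositions hold together with probability at least
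$$p^{a+1}\Big(2\sum_{k=0}^N(pq)^{-k}\Big)^{-1}. \tag{11}$$
These events decrease with $N$. For $pq>1$, the bound (11) stays away from zero, so their intersection has positive probability. ∎

*Proof of Theorem 4.* (a) If $q\rho<1$, use Lemma 5(i). Let $q\rho>1$ and take $r\in(1/q,\rho)$. Since $f_Nr^{-N}\to\infty$, there are infinitely many $N$ at which this sequence exceeds all its earlier values. For these $N$ we have $f_{N-k}/f_N\le r^{-k}$, so the right-hand side of (10) is at least $(1-(qr)^{-1})/2$. Any horizon can be increased by extending $G$ by zero. Hence $\mathcal D(a+1)$ is not solvable.

Suppose that every $y_0$ could nevertheless be damped almost surely. Condition on the failure of the slots $0,\dots,a$, which does not change the law of the later slots. Then the columns of the free matrix solution $\Phi$ with $\Phi(0)=I$ can be damped almost surely from $t_0=a+1$. As above, $\Phi$ is entire, so it is invertible on a dense set. This contradicts Lemma 2.

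It remains to study the dependence on $p$. By the rank condition, $f_n\le1-(1-p)^n$. Hence $\rho(p)<1$, and $\rho(p)\to0$ as $p\to0$. Following a standard argument from percolation theory [17], we use the inequality
$$p^\theta x^\theta+(1-p^\theta)z^\theta\le(px+(1-p)z)^\theta,\qquad x\ge z\ge0,\quad\theta\ge1.$$
It is an equality at $x=z$, and it follows in general by comparing derivatives in $x$. Induction in (5) gives $f_N(X;p^\theta)\le f_N(X;p)^\theta$, whence $\rho(p^\theta)\le\rho(p)^\theta$. So $\rho$ is strictly increasing. Together with $\rho(p)\ge p$, this proves (a).

(b) Let $r\in(p,1)$ be the positive root of $r^2=pr+p(1-p)$. We show that $\rho=r$.

Whenever $\eta_k=1$, choose the unique $G_k$ that puts the range of $X_k$ in the line $\mathbb RC^{-1}B$. Zero is then absorbing, and two consecutive ones give $X_k=0$. The probability $g_N$ of having no two consecutive ones in $N$ trials satisfies
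$$g_N=pg_{N-1}+p(1-p)g_{N-2},\qquad g_0=g_1=1.$$
Therefore $f_N\le g_N\le r^{N-1}$.

For the opposite bound, put $h_1=p/r$ and $rh_{j+1}=ph_j+(1-p)h_1$. Since $r=p+(1-p)h_1$, we have $h_1\le h_j\le1$. Define $h(0)=0$, $h(X)=h_j$ if the range of $X$ is $\mathbb RC^{-j}B$ with $j\ge1$, and $h(X)=1$ otherwise. This is consistent because the lines $\mathbb RC^{-j}B$, $j\ge0$, are distinct.

If the range of $X$ is $\mathbb RC^{-1}B$, then $ph(CX)=p=rh(X)$. For any other $X\ne0$, all matrices $CX-BG$ are nonzero, and $ph(CX)+(1-p)h_1=rh(X)$. In both cases,
$$ph(CX)+(1-p)\inf_Gh(CX-BG)\ge rh(X).$$
By (5), $f_N(X)\ge r^Nh(X)$, and so $\rho=r$.

The inequality $qr\le1$ is equivalent to $pq+p(1-p)q^2\le1$. If it holds, Lemma 5(ii) applies. If it does not, the system is not dampable by the proof of (a).

Finally, fix a scenario. If it obeys (9), then for each $t_0$ there are $N,N'$ with $U_N(t_0)=U_{N'}(q^Nt_0)=\varnothing$. So each progression has two working terms among its first $N+N'$. The corresponding vectors $C^{-k}B$ span $\mathbb R^2$, which allows us to achieve $X_{N+N'}=0$ in (7). If (9) fails, then for large $t_0$ we have $X_N=C^N$ on the nonempty sets $U_N(t_0)$. By Theorem 5, a known scenario thus gives a dampable system exactly when (9) holds. By Corollary 1 and Theorem 2, this happens almost surely exactly when $pq\le1$. ∎

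## 6 The damping time

The repeated attempts in Theorem 5 do not give a sharp estimate of $\tau$, because each of them deals with the whole memory anew. For equation (3) we use a local construction instead.

A *source on the slot $j$* is an $\mathcal F_j$-measurable signed measure on $[j,j+1)$ consisting of an $L_2$ density and finitely many atoms. In this section $\ell$ acts on piecewise $W_2^1$ functions in the sense of distributions. Fix an integer $j_*>1/(q-1)$.

**Lemma 6.** *Let $\gamma>0$ and $pq^{1+\gamma}<1$. There is a constant $M$ with the following property. For every source $\mu$ on a slot $j\ge j_*$, one can find a function $w$ and a non-anticipative control $u$, both zero for $t<j$, and sources $\mu_i$ on the slots $i>j$ such that*
$$\ell w=\xi u+\mu-\sum_{i>j}\mu_i, \tag{12}$$
$$\mathsf E\big[\tau(w)^\gamma\mid\mathcal F_j\big]\le Mj^\gamma,\qquad \mathsf E\Big[\sum_{i:\,\mu_i\ne0}i^\gamma\,\Big|\,\mathcal F_j\Big]\le\frac{j^\gamma}2. \tag{13}$$

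*Proof.* We argue conditionally on $\mathcal F_j$. For a function $z$ on an interval $J$, write $z^{[k]}(t)=z(q^{-k}t)$ on $q^kJ$ and $z^{[k]}=0$ elsewhere.

*Step 1: a discontinuous trajectory.* Let $\sigma$ be the number of the first working slot after $j$. Put $h=\sigma-j$ and $\alpha=\max(j,\sigma/q)$. Let $\phi$ solve $\ell\phi=\mu$ on $(0,\sigma)$ with $\phi=0$ on $[0,j)$. On $[\alpha,\sigma]$, define an infinite chain by $Y_0=\phi$ and $Y_k(\alpha)=0$ for $k\ge1$.

For $s\in(\alpha,\sigma]$, let $\kappa^\pm(s)$ be the least $k\ge1$ with $\xi(q^ks\pm0)=1$, or $\infty$ if there is none. As an exception, put $\kappa^+(\sigma)=0$. We cut off each progression at its first working term:
$$w_0=\phi\mathbf 1_{t<\sigma}+\sum_{k\ge1}\big(Y_k\mathbf 1_{\kappa^+>k}\big)^{[k]}.$$
The chain equations give
$$\ell w_0=\mu+c\sum_{k\ge1}\big(Y_{k-1}\mathbf 1_{\kappa^+=k}\big)^{[k]}+\sum_{k\ge0}\sum_{s}Y_k(s)\big(\mathbf 1_{k<\kappa^+(s)}-\mathbf 1_{k<\kappa^-(s)}\big)\delta_{q^ks}. \tag{14}$$
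The second term is carried by working slots, and we include it in $\xi u$.

Call $s$ a *junction of rank $r$* if $r=\min(\kappa^-(s),\kappa^+(s))<\infty$ and $q^rs$ is an integer. At all other points $\kappa^+=\kappa^-$. So only junctions produce atoms in (14).

*Step 2: patches.* Take integers $0<L<L'$, to be chosen later. For each pair $(s,r)$ with $s\in(\alpha,\sigma]$, $r\ge0$ and $q^rs\in\mathbb Z$, fix intervals $\Delta^-=(s-\epsilon,s)$ and $\Delta^+=(s,s+\epsilon)$ so short that $q^k\Delta^\pm$ contains no integer for $k=\overline{0,r+L'+1}$. By Lemma 1, there are chains $z^\pm$ of depth $r+L'$ on $\overline{\Delta^\pm}$ that vanish at $s\pm\epsilon$ and satisfy
$$z_k^\pm(s)=Y_k(s),\quad r\le k\le r+L;\qquad z_k^\pm(s)=0,\quad r+L<k\le r+L'.$$
Let $\lambda^\pm$ be the least $k\in(r+L,r+L']$ with $\xi(q^ks\pm0)=1$, or $r+L'+1$ if there is none.

For each junction $s$ of rank $r$ and each sign with $\kappa^\pm\le r+L$, add to $w_0$ the *patch*
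$$\sum_{\kappa^\pm\le k<\lambda^\pm}(z_k^\pm)^{[k]}.$$
Denote the resulting function by $w$. The image of a patch under $\ell$ has three parts.

1. A function on $q^{\kappa^\pm}\Delta^\pm$. This interval lies in a working slot, and we include the function in $\xi u$.
2. The function $c(z^\pm_{\lambda^\pm-1})^{[\lambda^\pm]}$. If $\lambda^\pm\le r+L'$, we include it in $\xi u$. Otherwise we call it an *error*.
3. The atoms $\pm Y_k(s)\delta_{q^ks}$ for $\kappa^\pm\le k\le r+L$.

These atoms cancel all the atoms in (14) that come from $s$ and have $k\le r+L$. The remaining ones have $r+L<k<\max(\kappa^-,\kappa^+)$, and we call them errors too. Let $-\mu_i$ be the sum of the errors on the slot $i$. Only finitely many terms meet each slot, and (12) holds.

*Step 3: non-anticipativity.* All controls and errors lie on slots numbered at least $\sigma$, where $\sigma$, $Y_k$ and $z^\pm$ are already known. Since $(q-1)j>1$, the slot of $q^{k+1}s-0$ comes strictly after that of $q^ks+0$. Hence, on the slot where a left patch starts, we know whether $\kappa^+<\kappa^-$ and, if so, the value of $\kappa^+$. On the slot where a right patch starts, we know whether $\kappa^-\le\kappa^+$ and, if so, the value of $\kappa^-$. In both cases we know whether $s$ is a junction, and its rank. The other decisions use only the current and earlier slots. So $u$ is non-anticipative and each $\mu_i$ is a source.

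*Step 4: estimates.* Condition also on $\sigma$. Any $k$ distinct slots numbered at least $\sigma$ all fail with probability at most $p^k$. For each $r$, there are at most $2hq^r$ points $s\in(\alpha,\sigma]$ with $q^rs\in\mathbb Z$.

For a given pair $(s,r)$, an atomic error of index $k>r+L$ has probability at most $2p^k$. A non-atomic error on a given side requires failures on that side at the indices $1,\dots,r-1$ and $r+L+1,\dots,r+L'$. So its probability is at most $p^{r-1+L'-L}$. An error of index $k$ lies on a slot numbered at most $q^k\sigma$. Summation gives
$$\mathsf E\Big[\sum_{i:\,\mu_i\ne0}i^\gamma\,\Big|\,\sigma\Big]\le\frac{4h\sigma^\gamma}{1-pq^{1+\gamma}}\Big(\sum_{k>L}(pq^\gamma)^k+p^{-L-1}q^\gamma(pq^\gamma)^{L'}\Big).$$
The variable $h$ is geometric and $\sigma\le2jh$. Hence $\mathsf E\,h\sigma^\gamma\le M_1j^\gamma$, where $M_1$ depends only on $p$ and $\gamma$. Choosing first $L$ and then $L'$ large, independently of $j$ and $\mu$, we obtain the second inequality in (13).

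Let $R=\sup_{\alpha<s<\sigma}\kappa^+(s)$. The points $q^{-i}\mathbb Z$, $i=\overline{1,k}$, divide $(\alpha,\sigma)$ into at most $M_2hq^k$ intervals, with $M_2=M_2(q)$. Therefore
$$\mathsf P(R>k\mid\sigma)\le M_2h(pq)^k .$$
Since $pq^{1+\gamma}<1$, this gives $\mathsf E[q^{\gamma R}\mid\sigma]\le M_3h$. No junction has rank above $R$, so $\tau(w)\le2q^{R+L'}\sigma$. The first inequality in (13) follows. ∎

*Proof of Theorem 3.* For every control, $\mathsf P(\tau(y)\ge q^Na)$ is at least (11). If $pq^{1+\gamma}\ge1$, then the series $\sum_Nq^{\gamma N}\mathsf P(\tau(y)\ge q^Na)$ diverges, and $\mathsf E\,\tau(y)^\gamma=\infty$.

Let $pq^{1+\gamma}<1$. Let $y^0$ be the free solution on $[0,j_*)$, extended by zero. Then $\ell y^0=-\sum_j\mu_j^0$, a finite sum of sources on slots $j\ge j_*$.

Given the sources $\mu_j^g$ of generation $g$, apply Lemma 6 to each of them on the event where it is nonzero. Let $\mu_i^{g+1}$ be the sum of the resulting sources on the slot $i$. By (13), the quantities
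$$Q_g:=\mathsf E\sum_{j:\,\mu_j^g\ne0}j^\gamma$$
satisfy $Q_g\le2^{-g}Q_0$.

Let $y$ be the sum of $y^0$ and all the functions $w$ obtained in this way, and let $u$ be the sum of all the controls. Generation $g$ lies on slots numbered at least $j_*+g$, so both sums are locally finite. The relations (12) telescope to $\ell y=\xi u$. Hence $y$ is locally in $W_2^1$, and it is the trajectory from $y_0$ under the non-anticipative control $u$. Finally, (13) gives
$$\mathsf E\,\tau(y)^\gamma\le j_*^\gamma+M\sum_{g\ge0}Q_g<\infty.\qquad∎$$
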